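# Online Learning from Sampled Gradient Coordinates: A Minimax Optimal Stochastic Block Adaptive Gradient Algorithm for Every Convex Set

Claude

*Autonomous unpublished manuscript*

Stochastic block methods save work by evaluating each partial derivative only with probability $p_t$ in round $t$. The regret bound stated for the SBAG algorithm has order $\sqrt T/p_{\min}$. Importance weighting gives $O(BC\sqrt{\sum_t 1/p_t})$, where $B$ is the diameter of the feasible set and $C$ bounds the gradients. We present a geometry-aware variant, called G-SBAG, with regret $O(BC\sqrt T+\omega C\sqrt{\sum_t1/p_t})$. Here $\omega$ is an explicit width of the set, lying between $B/\sqrt{8n}$ and $B$ in dimension $n$. We prove that this bound is minimax optimal up to a universal constant on every compact convex set, once the horizon is long enough ($pT\ge2n$ for a constant probability $p$). We also show that no tuning of SBAG attains it in general.

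## 1. Introduction

Adaptive gradient methods [2–5] are the usual tools for training large models. Each iteration needs a full gradient, which is expensive when the dimension $n$ is high. Liu et al. [1] therefore proposed the stochastic block adaptive gradient algorithm (SBAG). It evaluates each partial derivative with probability $p_t$ and passes the result to AdaBound [5]. Their main theorem states a regret bound of order $\sqrt T/p_{\min}$ for convex losses.

A better dependence on $p_t$ is known. Projected gradient descent with importance weights has regret $O(BC\sqrt{\Lambda_T})$, where $\Lambda_T=\sum_{t\le T}1/p_t$. For constant $p$, this is $p^{-1/2}$ times the full-gradient rate, and that factor is necessary on the worst feasible set. In this study, we determine the cost of sampling on each individual set. The contributions are the following:

(i) We present G-SBAG, which uses the same gradient information as SBAG and admits momentum and clipped adaptive rates. With suitable parameters, for every $T$,

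$$\widehat R_T\le 2BC\sqrt T+9\,\omega C\sqrt{\Lambda_T}.\tag{1}$$

The sampling probabilities multiply only the width $\omega$, which can be smaller than $B$ by a factor of order $\sqrt n$.

(ii) We prove that no algorithm improves on (1) by more than a universal constant, on any compact convex set, when $p_{\min}^2\Lambda_T\ge2n$. Against oblivious opponents, and already when $p_{\min}^2\Lambda_T\ge1$, the bound is optimal up to a factor $O(\log^2 2n)$.

(iii) We show that SBAG has regret $\Omega(BC\sqrt{T/p})$ from every interior starting point. On an explicit set, G-SBAG is better by a factor of order $\sqrt{n/\log n}$.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the algorithm. Section 5 proves the upper and lower bounds, Section 6 compares the methods on concrete sets, and Section 7 concludes.

## 2. Related Work

AdaGrad [2], Adam [3], AMSGrad [4], and AdaBound [5] were all analyzed through regret. Savarese [6] showed that the original proof for AdaBound wrongly treats the clipped rates as monotone, and he repaired it under another hypothesis. Alacaoglu et al. [7] removed the need for decaying momentum in several Adam-type methods. The proof in [1] uses the same monotonicity step. Moreover, for $\beta_1=0$ its printed bound tends to zero with the lower clipping level, which contradicts the classical lower bound recalled in Theorem 2(a). We read that theorem as the claim $O(\sqrt T/p_{\min})$ and do not rely on it.

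Wang and Banerjee [8] and Zhou et al. [9] studied online block coordinate methods with $O(\sqrt T)$ regret. The bound $O(BC\sqrt{\Lambda_T})$ follows from the standard analysis of unbiased gradient estimates [10, 11]. Time-varying observation probabilities appear in [12], and the rate $\sqrt{T/p}$ is familiar from label-efficient prediction [13]. The closest lower bound is that of Acharya et al. [14, Theorem 7]. They showed that random coordinate descent is optimal after taking a supremum over all sets of a given diameter. Yu et al. [15] recently improved coordinate-sampling bounds for slowly varying gradients, a condition that we do not impose.

With full information, sequential Rademacher complexity governs the regret [16]. Srebro et al. [17] showed that a nearly optimal regularizer exists for symmetric sets, and Gatmiry et al. [18] removed the logarithmic loss. Non-Euclidean regularizers have also been used for sparse losses [19] and sparsified communication [20]. In our problem, one may run mirror descent with a regularizer of range $\gamma^2$ that is strongly convex in $\ell_\infty$. The usual analysis charges the expected squared $\ell_1$ norm of the gradient estimate, which is at most $C^2(n+1/p_t)$. Together, the two standard approaches give

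$$O\Big(C\min\big\{B\sqrt{\Lambda_T},\ \gamma\sqrt{nT+\Lambda_T}\big\}\Big).\tag{2}$$

Bound (1) is never larger in order than (2), and Section 6 gives a set on which it is smaller by a factor of order $n^{1/4}$. To our knowledge, both (1) and the matching lower bound for each set are new.

## 3. Preliminaries

### 3.1. The Online Optimization Problem

Fix $\mathcal X\subset\mathbb R^n$ and known probabilities $p_t\in(0,1]$. In round $t$, the learner chooses $\mathbf x_t\in\mathcal X$ and, as in [1], the opponent responds with a loss $f_t$. Fresh independent Bernoulli$(p_t)$ variables $w_{t,1},\dots,w_{t,n}$ are then drawn. The learner sees only $\mathbf w_t$ and

$$\mathbf d_t=\mathbf w_t\circ\nabla f_t(\mathbf x_t),$$

where $\circ$ is the coordinatewise product. The opponent may use $\mathbf x_1,\dots,\mathbf x_t$, the earlier masks, and its own randomness. It is *oblivious* if it draws all losses in advance. The regret is

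$$\widehat R_T=\mathbb E\Big[\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^Tf_t(\mathbf x)\Big].$$

For a fixed loss sequence, this is the quantity studied in [1]. Let $R_T^*$ be its infimum over all randomized learners of the supremum over opponents satisfying Assumptions 1–3 below. Let $R_T^{\rm obl}\le R_T^*$ be the corresponding value for oblivious opponents.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, and $p_{\min}=\min_{t\le T}p_t$.

### 3.2. Relevant Definitions

Let $h(\mathbf z)=\max_{\mathbf x\in\mathcal X}\langle\mathbf z,\mathbf x\rangle$.

**Definition 1.** Put $V_0=h$ and

$$V_{k+1}(\mathbf z)=\max_{i}\tfrac12\big[V_k(\mathbf z+\mathbf e_i)+V_k(\mathbf z-\mathbf e_i)\big].$$

The *coordinate width* of $\mathcal X$ is $\omega=V_n(0)/\sqrt n$.

By dynamic programming,

$$\omega\sqrt n=\max\ \mathbb E\,h\Big(\sum_{j=1}^n\theta_j\mathbf e_{i_j}\Big).\tag{3}$$

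Here the $\theta_j$ are independent uniform signs, and the maximum is over rules that choose $i_j$ from $\theta_1,\dots,\theta_{j-1}$. This is a sequential Rademacher complexity [16] with exactly $n$ steps. It is translation invariant, and for a set of diameter $B$,

$$B/\sqrt{8n}\le\omega\le B.\tag{4}$$

For the upper bound, translate so that $0\in\mathcal X$. Then $h\le B\|\cdot\|$, and the sum in (3) has expected squared norm $n$. For the lower bound, take $i_j=j$, restrict the maximum in $h$ to the ends of a diameter, and use Khintchine's inequality $\mathbb E|\sum_j\theta_ju_j|\ge\|\mathbf u\|/\sqrt2$.

**Definition 2.** A *$\gamma$-regularizer* is a lower semicontinuous function $\psi:\mathcal X\to[0,\gamma^2]$ such that $\psi(\mathbf x)-x_i^2/2$ is convex for every $i$.

For example, $\frac12\|\mathbf x-\bar{\mathbf x}\|^2$ with $\bar{\mathbf x}\in\mathcal X$ is a $(B/\sqrt2)$-regularizer.

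**Definition 3.** The *box radius* $\omega_0$ is the supremum of $\|\boldsymbol\delta\|$ over all coordinate sets $S$ and all boxes $\prod_{i\in S}[c_i-\delta_i,c_i+\delta_i]$, with $\delta_i>0$, that are contained in the projection of $\mathcal X$ onto $S$.

**Definition 4.** For a sampling schedule, let

$$K_T=\max\Big\{\sum_{t=1}^T\lambda_t:\ 0\le\lambda_t\le1,\ \sum_{t=1}^Tp_t\lambda_t^2\le1\Big\}.$$

The choice $\lambda_t=T^{-1/2}$ and the Cauchy–Schwarz inequality give $\sqrt T\le K_T\le\sqrt{\Lambda_T}$. If $p_{\min}^2\Lambda_T\ge1$, the choice $\lambda_t=1/(p_t\sqrt{\Lambda_T})$ gives $K_T=\sqrt{\Lambda_T}$.

## 4. G-SBAG Algorithm and Assumptions

### 4.1. Algorithm Design

A reweighted sampled gradient is the sum of its conditional mean and a noise vector with independent coordinates. G-SBAG controls these two parts with different regularizers. An adaptive quadratic controls the mean, and a $\gamma$-regularizer controls the noise. We use dual averaging [21], with momentum in the iterate-averaging form of Defazio and Jelassi [22].

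An optional floor $q\in[0,1]$ truncates very large importance weights. Put

$$q_t=\max\{p_t,q\},\qquad \Gamma_t=\sum_{s\le t}p_s/q_s^2.$$

The default is $q=0$, for which $\Gamma_t=\Lambda_t$.

**Algorithm 1: G-SBAG.**

*Input:* $\bar{\mathbf x}\in\mathcal X$, a $\gamma$-regularizer $\psi$, and the gradient bound $C$.

*Parameters:* $q$, $\alpha>0$, $0\le\beta_{1t}\le\beta_1<1$, $\beta_2\in[0,1)$, and bound functions with $0<L\le\mu_{\rm low}(t)\le\mu_{\rm upp}(t)\le U$.

Set $\mathbf z_0=\mathbf v_0=\mathbf a_0=0$. For $t=1,2,\dots$:

1. Set $\tilde{\boldsymbol\mu}_t=\mathrm{Clip}\{\alpha/\sqrt{\mathbf v_{t-1}},\mu_{\rm low}(t),\mu_{\rm upp}(t)\}$ coordinatewise, with $\alpha/0=\infty$.
2. Set $\mathbf a_t=\mathbf a_{t-1}+(\sqrt t-\sqrt{t-1})/\tilde{\boldsymbol\mu}_t$ and $b_t=C\sqrt{2\Gamma_t}/\gamma$.
3. With $r_t(\mathbf x)=\frac12\sum_ia_{t,i}(x_i-\bar x_i)^2+b_t\psi(\mathbf x)$, set $\mathbf y_t=\arg\max_{\mathbf x\in\mathcal X}\{\langle\mathbf z_{t-1},\mathbf x\rangle-r_t(\mathbf x)\}$.
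4. Play $\mathbf x_1=\mathbf y_1$ if $t=1$, and $\mathbf x_t=\beta_{1t}\mathbf x_{t-1}+(1-\beta_{1t})\mathbf y_t$ otherwise. Observe $\mathbf d_t$.
5. Set $\mathbf z_t=\mathbf z_{t-1}-\mathbf d_t/q_t$ and $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf d_t^2$.

Step 2 ensures that

$$\sqrt t/U\le a_{t,i}\le\sqrt t/L,\qquad 0\le r_t\le r_{t+1}.\tag{5}$$

### 4.2. Assumptions

The assumptions on the problem are those of [1], whose constants $B_\infty,C_\infty,L_\infty,U_\infty$ we write as $B,C,L,U$.

**Assumption 1.** Each $f_t$ is convex and differentiable.

**Assumption 2.** The set $\mathcal X$ is compact and convex, with diameter $B>0$.

**Assumption 3.** We have $\|\nabla f_t(\mathbf x)\|\le C$ for all $t$ and all $\mathbf x\in\mathcal X$.

We do not require decaying momentum, a relation between $\beta_1$ and $\beta_2$, or monotone or convergent bound functions.

## 5. Convergence Analysis

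Assumptions 1–3 hold throughout. We first construct the regularizer. For symmetric sets, a regularizer matching the asymptotic full-information rate is known to exist [18]. Our lower bound needs one controlled by the $n$-step quantity (3). We obtain it by averaging the relaxations $V_k$ of [23] and smoothing them by a random perturbation, in the spirit of [24].

**Lemma 1.** *The set $\mathcal X$ has a $2\omega$-regularizer.*

*Proof.* Let $\rho=V_n(0)=\omega\sqrt n$ and $\eta=2\rho/n$. Each $V_k$ is convex, so $V_{k+1}\ge V_k$. Subadditivity of $h$ and induction give $V_k(\mathbf z+\mathbf z')\le h(\mathbf z)+V_k(\mathbf z')$. Hence $h\le V_k\le h+\rho$ for $k\le n$. The average $F=\frac1n\sum_{k=0}^{n-1}V_k$ satisfies the same two bounds, and

$$F(\mathbf z+\mathbf e_i)+F(\mathbf z-\mathbf e_i)-2F(\mathbf z)\le\tfrac2n\big[V_n(\mathbf z)-V_0(\mathbf z)\big]\le\eta.\tag{6}$$

Let $\boldsymbol\zeta$ have independent coordinates with density $(1-|s|)_+$, and put $\Psi(\mathbf z)=\mathbb EF(\mathbf z+\boldsymbol\zeta)$. For continuous $\varphi$, the function $s\mapsto\mathbb E\varphi(s+\zeta_i)$ has second derivative $\varphi(s+1)+\varphi(s-1)-2\varphi(s)$. Conditioning on the other coordinates and using (6), we obtain

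$$\Psi(\mathbf z+s\mathbf e_i)+\Psi(\mathbf z-s\mathbf e_i)-2\Psi(\mathbf z)\le\eta s^2\qquad(s\in\mathbb R).\tag{7}$$

Jensen's inequality gives $\Psi\ge F\ge h$. Round each $\zeta_i$ independently to a sign $\theta_i$ with conditional mean $\zeta_i$. These signs are independent and uniform, so $\mathbb Eh(\boldsymbol\zeta)\le\mathbb Eh(\boldsymbol\theta)\le\rho$ by (3). Thus $\Psi(0)\le2\rho$. It follows that the conjugate $\Psi^*(\mathbf x)=\sup_{\mathbf z}\{\langle\mathbf z,\mathbf x\rangle-\Psi(\mathbf z)\}$ takes values in $[-2\rho,0]$ on $\mathcal X$.

For $\mathbf x,\mathbf y\in\mathcal X$, test the two suprema at $\mathbf z+s\mathbf e_i$ and $\mathbf z-s\mathbf e_i$. By (7),

$$\frac{\Psi^*(\mathbf x)+\Psi^*(\mathbf y)}2\ge\Big\langle\mathbf z,\frac{\mathbf x+\mathbf y}2\Big\rangle-\Psi(\mathbf z)+\frac{s(x_i-y_i)}2-\frac{\eta s^2}2.$$

The supremum of the right side over $\mathbf z$ and $s$ is $\Psi^*(\frac{\mathbf x+\mathbf y}2)+(x_i-y_i)^2/(8\eta)$. Set $\psi=\eta(\Psi^*+2\rho)$. Then $\psi-x_i^2/2$ is midpoint convex and lower semicontinuous, hence convex. Finally, $0\le\psi\le2\rho\eta=4\omega^2$. □

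The next lemma separates the mean from the noise. Although $\psi$ is strongly convex only in $\ell_\infty$, noise with independent coordinates is charged by its Euclidean norm.

**Lemma 2.** *Let $\psi$ be a $\gamma$-regularizer, let $b>0$ and $a_i\ge a\ge0$, and put*

$$r(\mathbf x)=\tfrac12\sum_ia_i(x_i-\bar x_i)^2+b\psi(\mathbf x),\qquad\Phi(\mathbf z)=\max_{\mathbf x\in\mathcal X}\{\langle\mathbf z,\mathbf x\rangle-r(\mathbf x)\}.$$

*The maximizer $\mathbf y(\mathbf z)$ is unique, and the following hold.*

*(a) $\Phi(\mathbf z)-\langle\mathbf z,\mathbf x\rangle+r(\mathbf x)\ge\frac a2\|\mathbf x-\mathbf y(\mathbf z)\|^2$ for $\mathbf x\in\mathcal X$.*

*(b) If $a>0$, then $\Phi(\mathbf z+\mathbf g)\le\Phi(\mathbf z)+\langle\mathbf g,\mathbf y(\mathbf z)\rangle+\|\mathbf g\|^2/(2a)$.*

*(c) If $\boldsymbol\xi$ is bounded and has independent centered coordinates, then $\mathbb E\Phi(\mathbf z+\boldsymbol\xi)\le\Phi(\mathbf z)+\mathbb E\|\boldsymbol\xi\|^2/(2b)$.*

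*(d) If each $\boldsymbol\xi_t$ is bounded and has independent centered coordinates conditionally on the past, then $\mathbb Eh(\sum_t\boldsymbol\xi_t)\le\gamma\,(2\sum_t\mathbb E\|\boldsymbol\xi_t\|^2)^{1/2}$.*

*Proof.* A maximizer $\mathbf y$ exists by compactness and semicontinuity. For each $i$, the function $r(\mathbf x)-\frac a2\|\mathbf x\|^2-\frac b2x_i^2$ is convex. Comparing $\mathbf y$ with $\mathbf y+s(\mathbf x-\mathbf y)$ and letting $s\downarrow0$ gives

$$\langle\mathbf z,\mathbf x\rangle-r(\mathbf x)\le\Phi(\mathbf z)-\tfrac a2\|\mathbf x-\mathbf y\|^2-\tfrac b2(x_i-y_i)^2.\tag{8}$$

This proves uniqueness and (a). Adding $\langle\mathbf g,\mathbf x\rangle$ to (8) and maximizing over $\mathbf x$ proves (b). Adding $sx_i$ instead gives

$$\Phi(\mathbf z+s\mathbf e_i)\le\Phi(\mathbf z)+s\,y_i(\mathbf z)+s^2/(2b).$$

Apply this at the point $\mathbf z+\sum_{j<i}\xi_j\mathbf e_j$ with $s=\xi_i$. The linear term has mean zero by independence, and summing over $i$ proves (c).

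For (d), take all $a_i=0$. Then $h\le\Phi+b\gamma^2$ and $\Phi(0)\le0$. Repeated use of (c) bounds the expectation by $b\gamma^2+\sum_t\mathbb E\|\boldsymbol\xi_t\|^2/(2b)$. It remains to optimize $b$. □

Applied to (3), part (d) shows that $\omega\le\sqrt2\gamma$ for every $\gamma$-regularizer. Together with (4), this justifies the comparison of (1) with (2).

Now let $\Phi_t$ be the function $\Phi$ built from $r_t$, and put $\hat{\mathbf g}_t=\mathbf d_t/q_t$. Define

$$D_t=\Phi_t(\mathbf z_t)-\Phi_t(\mathbf z_{t-1})+\langle\hat{\mathbf g}_t,\mathbf y_t\rangle,\qquad E_t=\Phi_t(\mathbf z_t)-\Phi_{t+1}(\mathbf z_t).$$

These quantities control the effect of momentum.

**Lemma 3.** *Let $\nu=\beta_1/(1-\beta_1)$. Then $D_t,E_t\ge0$, and*

$$C\sum_{t=1}^T\|\mathbf x_t-\mathbf y_t\|\le2\nu^2UC^2\sqrt T+\sum_{t=1}^{T-1}(D_t+E_t).$$

*Proof.* Let $\mathbf y_t'$ be the maximizer in $\Phi_t(\mathbf z_t)$. We have

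$$D_t=\Phi_t(\mathbf z_t)-\langle\mathbf z_t,\mathbf y_t\rangle+r_t(\mathbf y_t),\qquad E_t\ge\Phi_t(\mathbf z_t)-\langle\mathbf z_t,\mathbf y_{t+1}\rangle+r_t(\mathbf y_{t+1}),$$

where the inequality uses $r_{t+1}\ge r_t$. By Lemma 2(a) and (5), $D_t\ge\frac{\sqrt t}{2U}\|\mathbf y_t-\mathbf y_t'\|^2$ and $E_t\ge\frac{\sqrt t}{2U}\|\mathbf y_{t+1}-\mathbf y_t'\|^2$. Young's inequality then yields

$$C\nu\|\mathbf y_{t+1}-\mathbf y_t\|\le\frac{\nu^2UC^2}{\sqrt t}+\frac{\sqrt t}{4U}\|\mathbf y_{t+1}-\mathbf y_t\|^2\le\frac{\nu^2UC^2}{\sqrt t}+D_t+E_t.\tag{9}$$

Step 4 gives $\|\mathbf x_{t+1}-\mathbf y_{t+1}\|\le\beta_1(\|\mathbf x_t-\mathbf y_t\|+\|\mathbf y_{t+1}-\mathbf y_t\|)$. Since $\mathbf x_1=\mathbf y_1$, it follows that $\sum_{t\le T}\|\mathbf x_t-\mathbf y_t\|\le\nu\sum_{t<T}\|\mathbf y_{t+1}-\mathbf y_t\|$. Summing (9) finishes the proof. □

We can now prove the regret bound.

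**Theorem 1.** *For every opponent and every $T$, G-SBAG satisfies*

$$\widehat R_T\le\frac{B^2\sqrt T}{2L}+\frac{2UC^2\sqrt T}{(1-\beta_1)^2}+3\gamma C\sqrt{2\Gamma_T}+BC\sum_{t=1}^T\Big(1-\frac{p_t}{q_t}\Big).\tag{10}$$

*In particular, with $q=0$ and the regularizer of Lemma 1,*

$$\widehat R_T\le\frac{B^2\sqrt T}{2L}+\frac{2UC^2\sqrt T}{(1-\beta_1)^2}+9\,\omega C\sqrt{\sum_{t=1}^T\frac1{p_t}}.\tag{11}$$

*The choice $\beta_1=0$, $L=U=B/(2C)$ gives (1).*

*Proof.* Put $\mathbf g_t=\nabla f_t(\mathbf x_t)$, $\bar{\mathbf g}_t=(p_t/q_t)\mathbf g_t$, and $\boldsymbol\xi_t=\hat{\mathbf g}_t-\bar{\mathbf g}_t$. Let $\mathcal H_t$ be generated by everything that precedes the mask $\mathbf w_t$. Given $\mathcal H_t$, the quantities $\Phi_t,\mathbf z_{t-1},\mathbf y_t,\mathbf g_t$ are fixed. The vector $\boldsymbol\xi_t$ then has independent centered coordinates, and $\mathbb E[\|\boldsymbol\xi_t\|^2\mid\mathcal H_t]\le C^2p_t/q_t^2$.

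For every $\mathbf x\in\mathcal X$, convexity gives

$$f_t(\mathbf x_t)-f_t(\mathbf x)\le C\|\mathbf x_t-\mathbf y_t\|+BC\Big(1-\frac{p_t}{q_t}\Big)+\langle\hat{\mathbf g}_t-\boldsymbol\xi_t,\mathbf y_t-\mathbf x\rangle.$$

Sum over $t$, maximize over $\mathbf x$, and use $\mathbb E\langle\boldsymbol\xi_t,\mathbf y_t\rangle=0$. Apart from the last term of (10), the regret is at most

$$\mathbb E\Big[C\sum_t\|\mathbf x_t-\mathbf y_t\|+\sum_t\langle\hat{\mathbf g}_t,\mathbf y_t\rangle+h(\mathbf z_T)+h\Big(\sum_t\boldsymbol\xi_t\Big)\Big].\tag{12}$$

The definitions of $D_t$ and $E_t$ telescope to

$$\sum_{t\le T}\langle\hat{\mathbf g}_t,\mathbf y_t\rangle+\Phi_T(\mathbf z_T)=\Phi_1(0)+\sum_{t\le T}D_t-\sum_{t<T}E_t.$$

By (5), $\Phi_1(0)\le0$ and $h\le\Phi_T+B^2\sqrt T/(2L)+b_T\gamma^2$. When we add Lemma 3, the terms $E_t$ cancel. Using also Lemma 2(d) and the value of $b_T$, we bound (12) by

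$$\frac{B^2\sqrt T}{2L}+2\nu^2UC^2\sqrt T+2\gamma C\sqrt{2\Gamma_T}+2\sum_{t\le T}\mathbb ED_t.\tag{13}$$

Since $\mathbf z_t=\mathbf z_{t-1}-\bar{\mathbf g}_t-\boldsymbol\xi_t$, Lemma 2(c) followed by Lemma 2(b) gives

$$2\,\mathbb E[D_t\mid\mathcal H_t]\le\frac{UC^2}{\sqrt t}+\frac{C^2p_t}{b_tq_t^2}=\frac{UC^2}{\sqrt t}+\frac{\gamma C}{\sqrt2}\cdot\frac{\Gamma_t-\Gamma_{t-1}}{\sqrt{\Gamma_t}}.$$

These terms sum to at most $2UC^2\sqrt T+\gamma C\sqrt{2\Gamma_T}$. Substituting into (13) and using $1+\nu^2\le(1-\beta_1)^{-2}$ proves (10). Bound (11) follows from $6\sqrt2<9$. □

We turn to optimality. The following is the standard two-point estimate behind Assouad's method; see [14, 25] for its use in optimization.

**Lemma 4.** *Let $\lambda_t\in[0,1]$ satisfy $\sum_tp_t\lambda_t^2\le1$. Let $P_+$ and $P_-$ be laws of a finite sequence $(o_t)$ in $\{-1,0,1\}$. Suppose that under either law, given the earlier terms, $o_t$ is nonzero with probability $p_t$ and has mean at most $p_t\lambda_t/3$ in absolute value. If $\ell_\pm\ge0$ are functions of the sequence with $\ell_++\ell_-\ge\Delta$, then*

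$$\tfrac12\big(\mathbb E_+\ell_++\mathbb E_-\ell_-\big)\ge\Delta/4.$$

*Proof.* For two signs with means $m,m'\in[-\lambda_t/3,\lambda_t/3]$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence $(m-m')^2/(1-m'^2)\le\lambda_t^2/2$. The chain rule gives $\mathrm{KL}(P_+\|P_-)\le\frac12\sum_tp_t\lambda_t^2\le\frac12$. By Pinsker's inequality, the measure $\min\{P_+,P_-\}$ has mass at least $1/2$. Integrating $(\ell_++\ell_-)/2$ against it proves the claim. □

We use the Huber function $\phi_\delta(y)$, equal to $y^2/(2\delta)$ for $|y|\le\delta$ and to $|y|-\delta/2$ otherwise. It is convex and differentiable, with $|\phi_\delta'|\le1$ and $\phi_\delta(y)\ge\max\{0,|y|-\delta/2\}$.

**Theorem 2.** *For every $\mathcal X$ and every schedule:*

*(a) $R_T^{\rm obl}\ge BC\sqrt T/3$;*

*(b) $R_T^{\rm obl}\ge\omega_0CK_T/16$;*

*(c) if $p_{\min}^2\Lambda_T\ge2n$, then $R_T^*\ge\omega C\sqrt{\Lambda_T}/9$.*

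*Proof.* (a) This part is classical. Let $\mathbf u$ be a unit vector along a diameter, and take $f_t(\mathbf x)=Cs_t\langle\mathbf u,\mathbf x\rangle$ with independent uniform signs $s_t$. The learner's expected loss is zero. Hence $\widehat R_T\ge\frac{BC}2\mathbb E|\sum_ts_t|\ge BC\sqrt{T/8}$.

(b) Take a box from Definition 3 and a maximizer $(\lambda_t)$ from Definition 4. Draw independent uniform signs $\theta_i$, $i\in S$. Given these, draw independent signs $s_{t,i}$ with means $\theta_i\lambda_t/3$. Set

$$f_t(\mathbf x)=\frac{3C}4\sum_{i\in S}\frac{\delta_i}{\|\boldsymbol\delta\|}\Big[\frac{\lambda_t}3\phi_{\delta_i}(x_i-c_i)-s_{t,i}(x_i-c_i)\Big].$$

These losses satisfy Assumptions 1 and 3. Compare the learner with a point of $\mathcal X$ whose coordinates in $S$ are $c_i+\theta_i\delta_i$. The expected loss difference in round $t$ is

$$\frac{C\lambda_t}4\sum_{i\in S}\frac{\delta_i}{\|\boldsymbol\delta\|}\,\mathbb E\Big[\phi_{\delta_i}(x_{t,i}-c_i)-\theta_i(x_{t,i}-c_i)+\frac{\delta_i}2\Big].\tag{14}$$

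The bracket is nonnegative. For a fixed $x_{t,i}$, its values at $\theta_i=\pm1$ sum to at least $\delta_i$.

Condition on the learner's randomness and on all signs and masks of the other coordinates. Then $\mathbf x_t$ is a function of $o_\tau=w_{\tau,i}s_{\tau,i}$, $\tau<t$, and this function does not depend on $\theta_i$. By Lemma 4, the expectation in (14) is at least $\delta_i/4$. Summing gives $\widehat R_T\ge C\|\boldsymbol\delta\|K_T/16$, and we take the supremum over boxes.

(c) Each term $1/p_t$ is at most $p_{\min}^{-2}\le\Lambda_T/(2n)$. Proceeding greedily, we can therefore form consecutive intervals of rounds $I_1,\dots,I_n$ with

$$\frac{\Lambda_T}{2n}\le A_j:=\sum_{t\in I_j}\frac1{p_t}\le\frac{\Lambda_T}n.$$

Any remaining rounds receive zero loss. For $t\in I_j$, put $\lambda_t=1/(p_t\sqrt{A_j})$. Then $\lambda_t\le1$, $\sum_{I_j}p_t\lambda_t^2=1$, and $\sum_{I_j}\lambda_t=\sqrt{A_j}$.

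Draw independent uniform signs $\theta_1,\dots,\theta_n$, and let $(i_j)$ follow an optimal rule in (3). Let $\mathbf X=\mathbf X(\boldsymbol\theta)\in\mathcal X$ maximize $\sum_j\theta_jX_{i_j}$. Define

$$c_j^\pm=\mathbb E[X_{i_j}\mid\theta_1,\dots,\theta_{j-1},\ \theta_j=\pm1].$$

By (3),

$$\sum_{j=1}^n\mathbb E|c_j^+-c_j^-|\ge2\sum_{j=1}^n\mathbb E[\theta_jX_{i_j}]=2\omega\sqrt n.\tag{15}$$

In round $t\in I_j$, the opponent sees $\mathbf x_t$ and plays $f_t(\mathbf x)=Cs_tx_{i_j}$, where $s_t$ is a fresh sign with conditional mean

$$\frac{\lambda_t}3\operatorname{sgn}\big(x_{t,i_j}-c_j^{\theta_j}\big).$$

The signs $\theta_{j+1},\dots,\theta_n$ are independent of $\theta_1,\dots,\theta_j$ and the play through $I_j$, taken jointly. Consequently,

$$\mathbb E[f_t(\mathbf x_t)-f_t(\mathbf X)]=C\,\mathbb E\big[s_t(x_{t,i_j}-c_j^{\theta_j})\big]=\frac{C\lambda_t}3\,\mathbb E\big|x_{t,i_j}-c_j^{\theta_j}\big|.\tag{16}$$

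Condition on the learner's randomness, on $\theta_1,\dots,\theta_{j-1}$, on the play before $I_j$, and on the masks in $I_j$ of the coordinates other than $i_j$. The sign $\theta_j$ remains uniform. The point $\mathbf x_t$ is a function of the earlier values $o_\tau=w_{\tau,i_j}s_\tau$ in $I_j$, and this function does not depend on $\theta_j$.

Apply Lemma 4 with $\ell_\pm=|x_{t,i_j}-c_j^\pm|$ and $\Delta=|c_j^+-c_j^-|$. It bounds (16) below by $\frac{C\lambda_t}{12}\mathbb E|c_j^+-c_j^-|$. Summing over $t$ and using (15), we obtain

$$\widehat R_T\ge\frac C{12}\sqrt{\frac{\Lambda_T}{2n}}\cdot2\omega\sqrt n=\frac{\omega C\sqrt{\Lambda_T}}{6\sqrt2}\ge\frac{\omega C\sqrt{\Lambda_T}}9.\qquad\square$$

To compare parts (b) and (c), we use a covering theorem. A set $\mathcal F\subset\mathbb R^n$ *$\epsilon$-shatters* a coordinate set $S$ if there is a vector $\mathbf c$ such that, for each sign pattern $\boldsymbol\theta$, some $\mathbf x\in\mathcal F$ satisfies $\theta_i(x_i-c_i)\ge\epsilon$ on $S$. Suppose that $\mathcal F\subset[0,D]^n$, that $0<\epsilon\le D$, and that every $(\epsilon/4)$-shattered set has size at most $d$, where $d\ge1$. Then $\mathcal F$ is covered by $N$ sup-norm balls of radius $\epsilon$, where

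$$\log N=O\big(d\log^2(2nD/\epsilon)\big)\tag{17}$$

with a universal constant ([26]; [27, Theorem 12.8]).

**Lemma 5.** *We have $\omega=O(\omega_0\log^22n)$, with a universal constant.*

*Proof.* Each coordinate ranges over an interval of length at most $2\omega_0$, so we may translate $\mathcal X$ into $[0,2\omega_0]^n$. If $S$ is $\epsilon$-shattered, the projection of $\mathcal X$ onto $S$ has support function at least $\langle\mathbf z,\mathbf c\rangle+\epsilon\|\mathbf z\|_1$. It thus contains a cube of half-side $\epsilon$, and $|S|\le\omega_0^2/\epsilon^2$.

Put $\epsilon_k=2^{1-k}\omega_0$ for $0\le k\le m=\lceil\log_22n\rceil$. By (17), there are $\epsilon_k$-nets of sizes $N_k$ with $N_0=1$ and $\log N_k=O(4^k\log^22n)$.

Let $\mathbf Z$ be the sum in (3) for an optimal rule. Then $\mathbb E\mathbf Z=0$, $\|\mathbf Z\|_1\le n$, and $\mathbb Ee^{\langle\mathbf Z,\mathbf u\rangle}\le e^{n\|\mathbf u\|_\infty^2/2}$. Hence the expected maximum of $\langle\mathbf Z,\mathbf u\rangle$ over $N$ vectors of sup norm at most $\kappa$ is at most $\kappa\sqrt{2n\log N}$. Chaining through successive nets gives

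$$\omega\sqrt n\le n\epsilon_m+\sum_{k=1}^m3\epsilon_k\sqrt{2n\log(N_kN_{k-1})}=O(\omega_0\sqrt n\log^22n).\qquad\square$$

**Theorem 3.** *Let $Q_T=BC\sqrt T+\omega C\sqrt{\Lambda_T}$. For every $\mathcal X$:*

*(a) if $p_{\min}^2\Lambda_T\ge2n$, then $Q_T/12\le R_T^*\le9Q_T$;*

*(b) if $p_{\min}^2\Lambda_T\ge1$, then $c\,Q_T/\log^22n\le R_T^{\rm obl}\le R_T^*\le9Q_T$ for a universal $c>0$;*

*(c) for every schedule, $\omega_0CK_T/16\le R_T^{\rm obl}\le R_T^*\le6BCK_T$.*

*G-SBAG attains all three upper bounds.*

*Proof.* Part (a) combines (1) with Theorem 2(a,c). Part (b) combines (1), Theorem 2(a,b), Lemma 5, and $K_T=\sqrt{\Lambda_T}$.

In (c), only the upper bound remains. If $\sum_tp_t\le1$, then $K_T=T$, and every learner has regret at most $BCT$. Otherwise, by continuity, choose $q\in(0,1)$ so that $\lambda_t=q/q_t$ satisfies $\sum_tp_t\lambda_t^2=1$. Then $\Gamma_T=q^{-2}$. Since $p_t\lambda_t\le q$, we have $1/q\le\sum_t\lambda_t\le K_T$. Also $1-p_t/q_t\le\lambda_t$. Apply (10) with the quadratic regularizer, $\beta_1=0$, and $L=U=B/(2C)$. The result is at most $2BC\sqrt T+3BCK_T+BCK_T\le6BCK_T$. □

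For constant $p$ and $pT\ge2n$, Theorem 3(a) reads

$$R_T^*=\Theta\Big(C\sqrt T\,\big(B+\omega/\sqrt p\big)\Big).$$

Thus, under independent sampling, order $n\omega^2/B^2$ partial derivatives per round are necessary and sufficient to retain the full-gradient rate.

On Euclidean balls, axis-parallel boxes, and the standard simplex, $\omega_0\ge B/3$. For these sets, part (c) determines the minimax regret as $\Theta(BCK_T)$ for every horizon and schedule, however small $p_{\min}$ is.

## 6. Performance Evaluation

The evaluation is analytical. We take $p_t=p$ and compare G-SBAG with SBAG and with bound (2).

### 6.1. Setup

Let $n=2^k\ge16$. Let $H$ be the orthogonal Walsh–Hadamard matrix, with entries $(-1)^{\langle a,b\rangle}/\sqrt n$ for $a,b\in\{0,1\}^k$. For an integer $1\le s\le\sqrt n$, consider the set of approximately sparse signals

$$\mathcal X_s=\{\mathbf x:\|\mathbf x\|\le1,\ \|H\mathbf x\|_1\le\sqrt s\},$$

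which has diameter $2$. We also consider the monotone vectors $\mathcal M=\{0\le x_1\le\dots\le x_n\le1\}$, which have diameter $\sqrt n$. Both sets have nonempty interior.

### 6.2. Parameters

For G-SBAG, take $q=\beta_1=0$ and $L=U=B/(2C)$. An explicit regularizer is available whenever $\mathcal X$ lies in the convex hull of points $\mathbf u_1,\dots,\mathbf u_J$ of sup norm at most $\kappa$. Set

$$\psi(\mathbf x)=\kappa^2\min\Big\{\sum_j\pi_j\log(J\pi_j):\ \boldsymbol\pi\text{ is a probability vector},\ \sum_j\pi_j\mathbf u_j=\mathbf x\Big\}.$$

This function is lower semicontinuous and takes values in $[0,\kappa^2\log J]$. The Cauchy–Schwarz inequality gives $(\sum_jv_ju_{j,i})^2\le\kappa^2\sum_jv_j^2/\pi_j$. Therefore $\kappa^2\sum_j\pi_j\log(J\pi_j)-\frac12(\sum_j\pi_ju_{j,i})^2$ is convex in $\boldsymbol\pi$. Partial minimization preserves convexity, so $\psi$ is a $\kappa\sqrt{\log J}$-regularizer. Step 3 becomes a convex program in $J$ variables.

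For $\mathcal X_s$, use the $2n$ columns of $\pm\sqrt sH$, with $\kappa=\sqrt{s/n}$. For $\mathcal M$, use its $n+1$ vertices, with $\kappa=1$.

SBAG [1] starts with zero momentum and sets $\mathbf m_t=\beta_{1t}\mathbf m_{t-1}+(1-\beta_{1t})\mathbf d_t$. Its next point is a weighted projection of $\mathbf x_t-\tilde{\boldsymbol\mu}_t\circ\mathbf m_t/\sqrt t$ onto $\mathcal X$. As in [1], $\beta_{1t}$ decays geometrically and both clipping bounds converge to some $\alpha>0$. We allow any such parameters.

### 6.3. Results

We first show that SBAG cannot benefit from a small coordinate width.

**Theorem 4.** *Suppose that SBAG starts at an interior point of $\mathcal X$. For all sufficiently large $T$, some oblivious opponent forces $\widehat R_T\ge\frac1{20}BC\sqrt{T/p}$.*

*Proof.* Translate so that $\mathbf x_1=0$, and let $T\to\infty$ with all other quantities fixed. We use two opponents, both with zero losses for $t\le T/2$. The iterate does not move before the first nonzero loss. Since $\|\mathbf m_t-\mathbf d_t\|\le2C\beta_{1t}$, the unprojected step for $T/2<t\le T$ is

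$$-\alpha\mathbf d_t/\sqrt t+o(T^{-1/2}),\tag{18}$$

uniformly in $t$ and in the outcome.

*First opponent.* Choose $\mathbf u\in\mathcal X$ with $\|\mathbf u\|\ge B/2$. Use $f_t(\mathbf x)=-C\langle\mathbf u,\mathbf x\rangle/\|\mathbf u\|$ in the last $\tau=\lfloor\|\mathbf u\|\sqrt T/(2\alpha pC)\rfloor$ rounds, and zero before. By (18), the first $j\le\tau$ unprojected steps in this period sum to

$$\frac{j\alpha pC}{\sqrt T}\,\frac{\mathbf u}{\|\mathbf u\|}+o(1)$$

plus a martingale of variance $O(T^{-1/2})$. By Kolmogorov's inequality, with probability $1-o(1)$ all these sums lie within $o(1)$ of the segment $[0,\mathbf u/2]$. That segment is a compact subset of the interior, so no projection occurs on this event.

Each of the $\tau$ rounds then costs at least $C\|\mathbf u\|/2-o(1)$ relative to $\mathbf u$. Off this event, each costs at least $-BC$. Hence

$$\widehat R_T\ge(1-o(1))\frac{B^2\sqrt T}{16\alpha p}.\tag{19}$$

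*Second opponent.* For $t>T/2$, use $f_t(\mathbf x)=\frac C2\big(s_tx_1+\phi_{1/T}(x_1)\big)$, where $x_1$ is the first coordinate and the $s_t$ are independent uniform signs. Write $y_t=x_{t,1}$ and $g_t=\frac C2(s_t+\phi_{1/T}'(y_t))$.

If $|y_t|\ge1/T$, then $g_ty_t\ge0$. Steps have length $O(T^{-1/2})$, and the momentum corrections have exponentially small total. By induction, $|y_t|=O(T^{-1/2})$ throughout, the other coordinates stay at zero, and no projection occurs.

We have $\mathbb E[g_ty_t]\le\frac C2\mathbb E|y_t|$ and $\mathbb Eg_t^2\ge C^2/4$. Thus (18) gives

$$\mathbb E[y_{t+1}^2-y_t^2]\ge-\frac{\sqrt2\,\alpha pC}{\sqrt T}\,\mathbb E|y_t|+\frac{\alpha^2pC^2}{4T}-o(1/T).$$

Summing over $t>T/2$ yields $\sum_t\mathbb E|y_t|\ge(1-o(1))\alpha C\sqrt T/(8\sqrt2)$. Comparing with the point $0$, we obtain

$$\widehat R_T\ge\frac C2\sum_{t>T/2}\mathbb E\phi_{1/T}(y_t)\ge(1-o(1))\frac{\alpha C^2\sqrt T}{16\sqrt2}.\tag{20}$$

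The larger of (19) and (20) is at least their geometric mean, and $16\cdot2^{1/4}<20$. □

On $\mathcal X_s$, Theorem 1 gives

$$\widehat R_T\le4C\sqrt T+3C\sqrt{\frac{2sT\log2n}{np}}.\tag{21}$$

This is optimal up to a universal constant whenever $pT\ge1$, even against oblivious opponents. To see this, take $m=\lfloor k/2\rfloor$ rows of $H$ indexed by unit vectors. Each sign pattern on these rows is shared by $n/2^m\ge s$ columns. The sum of $s$ such columns, divided by $\sqrt s$, belongs to $\mathcal X_s$ and has entries $\pm\sqrt{s/n}$ in these rows. Thus $\omega_0\ge\sqrt{sm/n}$, and Theorem 2(a,b) matches (21).

With $np=s\log2n$ expected partial derivatives per round, (21) is at most $9C\sqrt T$. For $s=1$, Theorem 4 shows that the worst-case regret of SBAG is larger by a factor of order at least $\sqrt{n/\log n}$. For $s=\lceil\sqrt n/\log2n\rceil$, both terms of (2) have order $n^{1/4}C\sqrt T$. No other regularizer improves the second term, since Lemma 2(d) applied to $\sum_i\theta_i\delta_i\mathbf e_i/\|\boldsymbol\delta\|$ gives $\gamma\ge\omega_0/\sqrt2$.

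On $\mathcal M$, G-SBAG has regret at most $2C\sqrt{nT}+3C\sqrt{2T\log(n+1)/p}$. From an interior start, the worst-case regret of SBAG is eventually at least $C\sqrt{nT/p}/20$.

## 7. Conclusion

With the feedback and the problem assumptions of [1], G-SBAG has regret $O(BC\sqrt T+\omega C\sqrt{\sum_t1/p_t})$. When $p_{\min}^2\Lambda_T\ge2n$, this is the minimax rate on every compact convex set. Theorem 4 shows that a change to SBAG is necessary to reach it.

The results have three limitations. On general sets, a factor $O(\log^22n)$ remains against oblivious opponents and for horizons with $1\le p_{\min}^2\Lambda_T<2n$. The regularizer of Lemma 1 is not claimed to be efficiently computable, although those of Section 6 lead to explicit convex programs. Finally, the savings concern the number of partial derivatives evaluated for convex losses, and we make no claim about the training time of neural networks.
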